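# The Cost of Shared Parameters in Estimating Ratios of Normalizing Constants for Nested Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that two nested models share $k$ parameters and the larger one has $d$ more. The best error of importance or bridge sampling for their Bayes factor is governed by the overlap between a section and a marginal of the larger posterior. We determine how small this overlap can be for log-concave posteriors. Assume that $d$ is fixed, that a linear change of variables has made the two blocks roughly uncorrelated, and that the null value is not far in the tail. Then the worst asymptotic relative mean-square error of optimal bridge sampling has exact order $k^{d/2}$. Among estimators that use only $n$ independent draws from each posterior and the exact conditional density of the extra parameters, the minimax error for the log Bayes factor has order $\min\{n^{-1/(d+2)},k^{d/4}n^{-1/2}\}$. The upper bounds come from an inequality for every log-concave distribution on $R^D$: a shift of Mahalanobis length $t$ moves it by at most $t\sqrt{D+1}$ in total variation. We also obtain the sharp bound on hyperplane projections of a convex body in terms of its covariance, and a bound for every codimension $d$ that is sharp up to a factor $(C\log D)^d$.

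*Key words and phrases:* Bayes factor, bridge sampling, convex body, importance sampling, log-concave density, minimax rate, moment map, Savage–Dickey ratio.

## 1. Introduction

Verdinelli and Wasserman (1995) considered the test of a sharp hypothesis $\psi=0$ in a model with parameter $(\theta,\psi)\in R^k\times R^d$. Let $p_2(\theta,\psi)$ be the unnormalized posterior under the larger model. If the prior for $\theta$ under the null is the conditional prior given $\psi=0$, then the Bayes factor is a known multiple of

$$r=\frac{c_1}{c_2},\qquad c_1=\int p_1(\theta)\,d\theta,\quad c_2=\int p_2(\theta,\psi)\,d\theta\, d\psi,\quad p_1(\theta)=p_2(\theta,0).\tag{1.1}$$

Write $\pi_i=p_i/c_i$, and let $\pi_{21}$ and $\pi_{22}$ be the marginal densities of $\theta$ and $\psi$ under $\pi_2$. Thus $r=\pi_{22}(0)$.

Chen and Shao (1997) made importance sampling and the bridge sampling of Meng and Wong (1996) applicable to (1.1) by multiplying $p_1$ by a weight density $w(\psi|\theta)$. They proved that the best weight is $\pi_2(\psi|\theta)$, and that the resulting errors depend on $\pi_1$ and $\pi_{21}$ alone. Their formulas do not say how large these errors are. The section $\pi_1$ and the marginal $\pi_{21}$ are two densities in $k$ dimensions, and such densities can have exponentially small overlap. So it is natural to ask whether even one extra parameter can be handled when there are many shared ones, and whether another estimator would do better.

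We answer both questions for log-concave $p_2$. Under the standardization and tail conditions (A2) and (A3) of Section 2, and for fixed $d$, the optimal bridge estimator has asymptotic relative mean-square error $O(k^{d/2})$, and this order is attained (Theorem 4.1). Among estimators that use the draws and the conditional density, but no other values of $p_2$, it is minimax once $n\ge k^{(d+2)/2}$. For smaller $n$, a histogram of the draws of $\psi$ is minimax, and knowledge of the optimal weight does not improve the worst-case rate (Theorem 4.2).

The main step is geometric. If $X$ is log-concave on $R^D$ with covariance $\Sigma$, we show that

$$\mathrm{TV}(X,X+e)\le\sqrt{(D+1)\,e^T\Sigma^{-1}e}\quad\text{for every } e\in R^D,\tag{1.2}$$

where TV is the total variation distance between the laws. The factor $D+1$ cannot be replaced by anything smaller than $D$. If moreover $X=(\theta,\psi)$ has identity covariance and density $\pi$, then

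$$\int\sup_\psi\pi(\theta,\psi)\,d\theta\le\big(C\sqrt{D/d}\,\log D\big)^d.\tag{1.3}$$

The left side can be as large as $\lfloor D/d\rfloor^{d/2}$.

The best general bounds that we know of have $D$ in place of $\sqrt D$. They follow from the inradius bound of Kannan, Lovász and Simonovits (1995) and from the inequality of Rogers and Shephard (1958). Perimeter bounds for isotropic log-concave densities (see Eskenazis, Giannopoulos and Tziotziou (2026)) give $\sqrt D$ for an average direction. In (1.1) the direction is dictated by the hypothesis, so an average is not enough. On the statistical side, Micaletto (2026) gave finite-sample bounds for bridge sampling in terms of the overlap. He also gave a lower bound in the model of Kong et al. (2003), where the base measure may be perturbed freely. Here we bound the overlap itself, and our lower bound stays within the log-concave class.

The proof of (1.2) uses the moment map of Cordero-Erausquin and Klartag (2015), its differential calculus (Klartag (2014)), and the associated Stein kernel (Fathi (2019)). Lemma 3.3 below is a relative of the local logarithmic Brunn–Minkowski inequality studied by Kolesnikov and Milman (2022). The logarithmic Brunn–Minkowski conjecture for origin-symmetric bodies was recently proved by OpenAI (2026). To the best of our knowledge, a second-order calculation in moment coordinates like that of Lemma 3.2 is the device of that proof, and we claim no originality for the device. The symmetric theorem does not cover translations, so we give the calculation in full.

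Section 2 defines the estimators and the class of posteriors. Section 3 proves (1.2) and (1.3). Section 4 derives the Monte Carlo errors, Section 5 gives the two examples that supply the lower bounds, and Section 6 concludes.

## 2. Monte Carlo Estimators

Let $k,d\ge1$ and $D=k+d$. Write $\Sigma$ for the covariance matrix of $\pi_2$, and let

$$\Gamma=\Sigma_{\psi\psi}-\Sigma_{\psi\theta}\Sigma_{\theta\theta}^{-1}\Sigma_{\theta\psi}$$

be the residual covariance of $\psi$ after linear regression on $\theta$. Then $\Gamma^{-1}$ is the $\psi$-block of $\Sigma^{-1}$. For $\kappa\ge2$, let $\mathcal P(k,d,\kappa)$ be the class of $p_2$ satisfying the following conditions.

**(A1)** $p_2$ is log-concave and $0<c_2<\infty$.

**(A2)** $\Sigma_{\psi\psi}\preceq\kappa^2I$ and $\Gamma\succeq\kappa^{-2}I$.

**(A3)** $\pi_2(u^T\psi\ge0)\ge1/\kappa$ for every $u\in R^d$.

No smoothness is assumed, and convex constraints on the parameters are allowed. Condition (A2) can always be arranged by a linear change of variables (Remark 4.1). Condition (A3) says that the null value is not far in the tail of the posterior.

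Let $\theta_{11},\dots,\theta_{1n}$ be drawn from $\pi_1$ and $(\theta_{21},\psi_{21}),\dots,(\theta_{2n},\psi_{2n})$ from $\pi_2$, all independently. Put $q(\theta)=\pi_2(0|\theta)=r\pi_1(\theta)/\pi_{21}(\theta)$. We use the names that Chen and Shao (1997) gave to the two estimators with the optimal weight.

**Optimal importance sampling.** For a null value $\psi_0$, the estimator of $\pi_{22}(\psi_0)$ is

$$\hat r_{OIS}(\psi_0)=\frac1n\sum_{i=1}^n\pi_2(\psi_0|\theta_{2i}).$$

**Global optimal bridge sampling.** The estimator $\hat r_{GOBS}$ is the point at which the nondecreasing function

$$S(r')=\sum_{i=1}^n\frac{r'}{q(\theta_{1i})+r'}-\sum_{i=1}^n\frac{q(\theta_{2i})}{q(\theta_{2i})+r'},\qquad r'>0,$$

changes sign. By formula (3.10) of Chen and Shao (1997), its asymptotic relative mean-square error is

$$ARE^2(\hat r_{GOBS})=\frac2H-4,\qquad H=\int\frac{\pi_1\pi_{21}}{\pi_1+\pi_{21}}\,d\theta.\tag{2.1}$$

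Note that $\frac12\int\min(\pi_1,\pi_{21})\le H\le\int\min(\pi_1,\pi_{21})$.

We call an estimator *conditional* if it depends only on the $2n$ draws and on the function $\pi_2(\psi|\theta)$, which it may evaluate exactly anywhere. Equivalently, it may compare values of $p_2$ at points with the same $\theta$. This covers importance sampling with any weight, the two estimators above, and every density estimate of $\pi_{22}(0)$ from the draws.

## 3. Overlap Inequalities for Log-Concave Densities

In this section $c$ and $C$ are positive absolute constants, and $|e|_\Sigma=(e^T\Sigma^{-1}e)^{1/2}$. In formulas with tensor indices, repeated indices are summed.

For the first three lemmas, $\mu\propto e^{-V}$ is a probability density on $R^D$ with mean zero and covariance $\Sigma$. The function $V$ is smooth, with $aI\preceq\nabla^2V\preceq bI$ for some $a,b>0$. Expectations are under $\mu$.

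**Lemma 3.1.** *There is a smooth $\varphi$ with $b^{-1}I\preceq\nabla^2\varphi\preceq a^{-1}I$ such that $\nabla\varphi$ transports the density proportional to $e^{-\varphi}$ to $\mu$.*

**Proof.** We use the contraction theorem of Caffarelli (2000): if $\nabla^2W\preceq\alpha I$ and $\nabla^2W'\succeq\beta I$, then the Brenier map from $e^{-W}$ to $e^{-W'}$ is $\sqrt{\alpha/\beta}$-Lipschitz.

Let $\mathcal C$ be the set of $\varphi$ that satisfy the stated Hessian bounds in the sense of distributions, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. It is convex, and compact for locally uniform convergence. For $\varphi\in\mathcal C$, let $\nabla\phi$ be the Brenier map from the normalized $e^{-\varphi}$ to $\mu$. Caffarelli's theorem, applied to this map and to its inverse, shows that $\phi$ satisfies the same Hessian bounds. Hence $\phi(\cdot+y_0)-\phi(y_0)\in\mathcal C$, where $y_0$ minimizes $\phi$. This defines a map of $\mathcal C$ into itself, which is continuous by compactness and the uniqueness of Brenier maps. By Schauder's theorem it has a fixed point $\varphi$.

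For this $\varphi$, the map $\nabla\varphi(\cdot-y_0)$ transports $e^{-\varphi}$ to $\mu$. Since $\mu$ has mean zero and $\int\nabla\varphi\,e^{-\varphi}=0$,

$$0=\int y_0^T\{\nabla\varphi(y)-\nabla\varphi(y-y_0)\}e^{-\varphi(y)}dy\ge b^{-1}|y_0|^2\int e^{-\varphi}.$$

So $y_0=0$. Smoothness follows from interior regularity for the Monge–Ampère equation (Caffarelli (1990)) and elliptic bootstrapping. ∎

Put $x=\nabla\varphi(y)$ and $\tau(x)=\nabla^2\varphi(y)$, and write $\partial_i=\partial/\partial x_i$. Then $\partial/\partial y_i=\tau_{il}\partial_l$, so the tensor $\tau_{il}\partial_l\tau_{jk}$ is fully symmetric.

Let $\delta_kh=(\partial_kV)h-\partial_kh$ be the adjoint of $\partial_k$ in $L^2(\mu)$. For a vector field $v$ and a matrix field $P$, write $\delta v=\delta_kv_k$ and $(\delta P)_j=\delta_kP_{kj}$. Integration by parts in the variable $y$ gives the Stein identity $\delta\tau=x$. Define

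$$Au=\delta(\tau\nabla u)=x^T\nabla u-\mathrm{tr}(\tau\nabla^2u).$$

**Lemma 3.2.** *Let $u\in C_c^\infty(R^D)$, $U=\nabla^2u$, $B=\tau U\tau$ and $g=A(A-1)u$. Then $g=\delta\delta B$, and for every $e\in R^D$,*

$$Q:=E\,\mathrm{tr}(\nabla^2V\,B\,\tau^{-1}B)\le E(g-\partial_eV)^2.$$

**Proof.** Let $v=\delta B$ and $S_{ijk}=\tau_{il}\partial_l\tau_{jk}$. The product rule gives

$$v_j=\tau_{jb}A(\partial_bu)-S_{abj}U_{ab},\qquad \tau_{jb}\partial_b(Au)=\tau_{jb}\{\partial_bu+A(\partial_bu)\}-S_{jab}U_{ab}.$$

Hence $v=\tau\nabla(A-1)u$, and $\delta v=g$. In particular, $v$ is a gradient in the variable $y$.

We have $\partial_i\delta_k=\delta_k\partial_i+\partial_i\partial_kV$. So for smooth matrix fields $P$ and $R$, with $R$ compactly supported,

$$E\{\partial_i(\delta P)_j\,R_{ji}\}=E\{(\partial_i\partial_kV)P_{kj}R_{ji}\}+E\{\partial_iP_{kj}\,\partial_kR_{ji}\}.\tag{3.1}$$

We apply (3.1) to $(P,R)=(B,U\tau)$ and to $(P,R)=(\tau,U\tau U\tau)$. In both cases the first term on the right equals $Q$.

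All the integrands are invariant under linear changes of $x$, with the dual change of $y$. To evaluate them at a point, we may therefore assume that $\tau=I$ there. At that point set

$$W_{ijk}=\partial_i\partial_j\partial_ku,\qquad T_{ijk}=S_{ika}U_{aj},\qquad T'_{ijk}=T_{ikj}.$$

Then $|T'|=|T|$ and $\langle W,T'\rangle=\langle W,T\rangle$. Also $\partial_iB_{kj}=(W+T+T')_{ijk}$ and $\partial_k(U\tau)_{ji}=(W+T)_{ijk}$. The first application of (3.1) gives

$$E\{\partial_iv_j(U\tau)_{ji}\}=Q+E\{|W|^2+3\langle W,T\rangle+|T|^2+\langle T,T'\rangle\}.$$

In the second application, $\partial_i(\delta\tau)$ is the $i$th coordinate vector. Differentiating the four factors of $U\tau U\tau$ in turn and contracting with $S$ gives $\langle W,T\rangle$, $\langle T,T'\rangle$, $\langle W,T\rangle$ and $|T|^2$. Thus

$$E\,\mathrm{tr}(U\tau U\tau)=Q+E\{2\langle W,T\rangle+|T|^2+\langle T,T'\rangle\}.$$

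Twice the first identity minus the second is

$$E\{2\,\partial_iv_j(U\tau)_{ji}-\mathrm{tr}(U\tau U\tau)\}=Q+\tfrac12E|2W+T+T'|^2\ge Q.$$

At a point where $\tau=I$, the matrix $(\partial_iv_j)$ is symmetric, because $v$ is a gradient in $y$. The integrand on the left is then $2\langle\nabla v,U\rangle-|U|^2$, which is at most $|\nabla v|^2=\partial_iv_j\,\partial_jv_i$. Hence $Q\le E(\partial_iv_j\,\partial_jv_i)$.

The same commutation rule gives $Eg^2=E(v^T\nabla^2V\,v)+E(\partial_iv_j\,\partial_jv_i)$. Finally, by convexity of $V$ and integration by parts,

$$E(v^T\nabla^2V\,v)\ge2E(e^T\nabla^2V\,v)-E(e^T\nabla^2V\,e)=2E(g\,\partial_eV)-E(\partial_eV)^2.$$

The last three relations prove the lemma. ∎

**Lemma 3.3.** *Suppose that $V=\sum_iV_i$ is a finite sum of smooth convex functions. For $e\in R^D$ and real numbers $z_i$,*

$$\Big(\sum_iz_i\,E\{\partial_eV_i-(e^T\Sigma^{-1}X)V_i\}\Big)^2\le|e|_\Sigma^2\sum_iz_i^2\,E(X^T\nabla V_i).$$

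**Proof.** Take $u$, $B$ and $g$ as in Lemma 3.2, and let $G_i=(\nabla^2V_i)^{1/2}$. Then

$$E(gV_i)=E\,\mathrm{tr}(B\nabla^2V_i)=E\langle G_i\tau^{1/2},G_iB\tau^{-1/2}\rangle.$$

Since $\tau$ and $\nabla^2V_i$ are bounded, the Stein identity gives $E\,\mathrm{tr}(\tau\nabla^2V_i)=E(X^T\nabla V_i)$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$\Big(\sum_iz_iE(gV_i)\Big)^2\le E(g-\partial_eV)^2\sum_iz_i^2E(X^T\nabla V_i).\tag{3.2}$$

This inequality extends to every $g$ in the $L^2(\mu)$ closure of $A(A-1)C_c^\infty$.

We claim that this closure contains every function orthogonal to the affine functions. The operator $-A$ is the weighted Laplacian of the metric $\tau^{-1}$, which is complete because $\tau^{-1}\succeq aI$. All powers of such an operator are essentially self-adjoint on $C_c^\infty$ (Chernoff (1973)). Hence so is $A(A-1)$, and the orthogonal complement of its range is the kernel of its closure. If $h$ lies in that kernel, choose $u_j\in C_c^\infty$ with $u_j\to h$ and $A(A-1)u_j\to0$. Then

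$$E\,\mathrm{tr}\{(\tau\nabla^2u_j)^2\}=E\{u_jA(A-1)u_j\}\to0.$$

So $\nabla^2h=0$ in the sense of distributions, and $h$ is affine. This proves the claim.

The function $g=\partial_eV-e^T\Sigma^{-1}x$ satisfies $Eg=0$ and $E(gX)=0$, so (3.2) applies to it. For this $g$ we have $E(g-\partial_eV)^2=|e|^2_\Sigma$ and $E(gV_i)=E\{\partial_eV_i-(e^T\Sigma^{-1}X)V_i\}$. ∎

We now let the pieces $V_i$ become the walls of a polytope.

**Lemma 3.4.** *Let $\pi\propto e^{-\ell}1_P$, where $\ell$ is linear and $P\subset R^D$ is a polytope, and let $\Sigma$ be its covariance. Let the facet $F_i$ have outer unit normal $\nu_i$ and mass $\omega_i=\int_{F_i}\pi$. Let $h_i$ be the distance from the mean of $\pi$ to the hyperplane of $F_i$. Then*

$$\sum_i\frac{\omega_i(\nu_i^Te)^2}{h_i}\le|e|_\Sigma^2,\qquad\sum_i\omega_ih_i=D.$$

**Proof.** Assume that $\pi$ has mean zero. The identity is the divergence theorem for the field $x\pi(x)$, since $E\ell(X)=0$.

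For the inequality, fix a smooth convex $\chi$ that vanishes exactly on $(-\infty,0]$ and has bounded second derivative. Let

$$V_0=\ell+\epsilon|x|^2,\qquad V_i=\chi\{(\nu_i^Tx-h_i)/\epsilon\}\quad(i\ge1).$$

As $\epsilon\to0$, the mean and covariance of the density proportional to $e^{-\sum V_i}$ tend to $0$ and $\Sigma$. Substitute $\nu_i^Tx-h_i=\epsilon s$, and use $\int_0^\infty\chi'e^{-\chi}ds=1$ and $\int_0^\infty\chi e^{-\chi}ds<\infty$. For each polynomial $f$ and each $i\ge1$, dominated convergence gives

$$E(f\nabla V_i)\to\nu_i\int_{F_i}f\pi,\qquad E(fV_i)\to0.$$

Apply Lemma 3.3 after centering, with $z_0=0$ and $z_i=\nu_i^Te/h_i$. In the limit it reads $N^2\le|e|_\Sigma^2N$, where $N$ is the sum to be bounded. ∎

**Theorem 3.1.** *If $X$ has a log-concave density on $R^D$ with covariance $\Sigma$, then for every $e\in R^D$,*

$$\mathrm{TV}(X,X+e)\le\sqrt{D+1}\,|e|_\Sigma.$$

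**Proof.** First let $\pi$ be as in Lemma 3.4. By that lemma and the Cauchy–Schwarz inequality,

$$\sum_i\omega_i|\nu_i^Te|\le\sqrt D\,|e|_\Sigma.$$

The distributional derivative $\partial_e\pi$ is the sum of $-\ell(e)\pi$ and a boundary measure whose total variation norm is $\sum_i\omega_i|\nu_i^Te|$. The total mass of $\partial_e\pi$ is zero, so $|\ell(e)|$ is at most this same sum. Therefore

$$\mathrm{TV}(X,X+e)\le\tfrac12\|\partial_e\pi\|\le\sqrt D\,|e|_\Sigma.$$

By exhaustion with polytopes, the bound holds for every density proportional to $e^{-\ell}$ on a convex set.

A general log-concave density $e^{-V}$ is the marginal of the density $e^{-t}1\{t\ge V(x)\}$ on $R^{D+1}$. Let $\tilde\Sigma$ be the covariance of the latter. Apply the bound just proved to the shift $(e,\beta)$, and note that $\min_\beta|(e,\beta)|_{\tilde\Sigma}=|e|_\Sigma$. Taking marginals does not increase total variation. ∎

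For convex bodies the same argument gives the best constant. Below, $|\cdot|$ denotes volume in the appropriate dimension.

**Corollary 3.1.** *Let $K\subset R^D$ be a convex body, and let $\Sigma$ be the covariance of the uniform distribution on $K$. For every unit vector $e$, the projection of $K$ onto $e^\perp$ satisfies*

$$|P_{e^\perp}K|\le\frac{D}{2\sqrt{D+2}}\,|e|_\Sigma\,|K|.$$

*When $D$ is odd, equality holds for a simplex and a suitable $e$.*

**Proof.** By approximation, let $K$ be a polytope with centroid zero, facets $F_i$, normals $\nu_i$ and distances $h_i$. Consider the density proportional to $e^{-t}$ on the cone $\{(tx,t):x\in K,\ t\ge0\}$. Its mean is $(0,D+1)$. Its covariance is block diagonal, with first block $(D+1)(D+2)\Sigma$.

The constraint function $\nu_i^Ty-h_it$ has density $|F_i|/(D|K|)$ at zero, and takes the value $-(D+1)h_i$ at the mean. Apply Lemma 3.4 in the direction $(e,0)$ to the cone truncated at height $R$, and let $R\to\infty$. This gives

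$$\frac1{|K|}\sum_i\frac{|F_i|(\nu_i^Te)^2}{h_i}\le\frac D{D+2}\,|e|_\Sigma^2.\tag{3.3}$$

Now use $2|P_{e^\perp}K|=\sum_i|F_i||\nu_i^Te|$, the identity $\sum_i|F_i|h_i=D|K|$, and the Cauchy–Schwarz inequality.

A regular simplex with $\Sigma=I$ has $h_i^2=(D+2)/D$, so (3.3) is an equality for it. If $D+1$ is even, we can choose $e$ so that all the $|\nu_i^Te|$ are equal. ∎

**Remark 3.1.** Lutwak, Yang and Zhang (2002) proved that the left side of (3.3) is at least $|e|^2_\Sigma/(D+2)$. Inequality (3.3) is the sharp reverse of their Cramér–Rao inequality.

Theorem 3.1 treats one direction at a time. When $d$ is large, this loses a factor of about $d^d$ in (1.3). To recover it we need a bound for linear shears.

**Lemma 3.5.** *Let $X$ be log-concave on $R^m$, $m\ge3$, with mean zero and identity covariance. If $M^2=0$, then*

$$\mathrm{TV}(X,X+MX)\le\tfrac18+C\sqrt m\,\log m\,\|M\|_{HS}.$$

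**Proof.** Let $Z$ be standard normal and independent of $X$. Put $Y=X+\sigma Z$, where $\sigma$ is a large constant times $\log m$. We first recall why

$$P\{\mathrm{Cov}(X|Y)\succeq I/2\}\ge7/8.\tag{3.4}$$

The argument is that of Eldan (2013).

Let $\Sigma_t$ be the covariance of $X$ given $tX+B_t$, where $B_t$ is a Brownian motion. Then

$$d\Sigma_t=\sum_jR_j\,dW_j-\Sigma_t^2\,dt.$$

Here $W$ is a Brownian motion and $R_j=E_t(\xi_j\xi\xi^T)$, where $\xi$ is the centered conditional vector. Stop the process when $\|\Sigma_t-I\|$ reaches $1/2$.

Klartag (2023) proved that a log-concave law on $R^m$ has Poincaré constant at most $C\log m$ times the operator norm of its covariance. For a unit vector $u$, put $R_u=E_t\{(u^T\xi)\xi\xi^T\}$. Before the stopping time,

$$\|R_u\|_{HS}^2=E_t\{(u^T\xi)(\xi^TR_u\xi)\}\le C\{\mathrm{Var}_t(\xi^TR_u\xi)\}^{1/2}\le C\sqrt{\log m}\,\|R_u\|_{HS}.$$

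Since $u^T(\sum_jR_j^2)u=\|R_u\|_{HS}^2$, we get $\sum_jR_j^2\preceq C(\log m)I$.

Let $N_t$ be the stopped martingale part of $\Sigma_t$. Itô's formula gives $E\,\mathrm{tr}\,e^{\lambda N_t}\le m\,e^{C\lambda^2t\log m}$ for all real $\lambda$. Stopping before time $t\le1/9$ forces $\|N_t\|\ge1/4$, and so has probability at most $2m\exp\{-c/(t\log m)\}$. Taking $t=\sigma^{-2}$ proves (3.4).

Given $Y$, the law of $X$ is log-concave and $MY$ is a constant. Theorem 3.1 and (3.4) give

$$\mathrm{TV}(X,X+MY)\le\tfrac18+\sqrt{2(m+1)}\,E|MY|.$$

Since $M^2=0$, we have $X+MY=(I+M)(X+\sigma MZ)$. So Theorem 3.1 also gives

$$\mathrm{TV}(X+MY,X+MX)=\mathrm{TV}(X+\sigma MZ,X)\le\sigma\sqrt{m+1}\,E|MZ|.$$

Add the two bounds. ∎

**Theorem 3.2.** *For every log-concave density $\pi$ on $R^k\times R^d$, with $\Gamma$ as in Section 2,*

$$\Pi:=\int\sup_\psi\pi(\theta,\psi)\,d\theta\le(\det\Gamma)^{-1/2}\big(C\sqrt{D/d}\,\min\{d,\log D\}\big)^d.$$

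**Proof.** Replace $\psi$ by its standardized regression residual, and standardize $\theta$. This multiplies $\Pi$ by $(\det\Gamma)^{1/2}$, so we may assume that the covariance is the identity. Define

$$G=\iiint\min\{\pi(\theta,\psi),\pi(\theta,\psi')\}\,d\theta\,d\psi\,d\psi'.$$

*Step 1: reduction to a lower bound on $G$.* Let $L(\theta,t)$ be the volume of $\{\psi:\pi(\theta,\psi)>e^{-t}\}$. It is positive on a convex set $\Omega$, and $L^{1/d}$ is concave there by the Brunn–Minkowski inequality. Moreover,

$$\int_\Omega e^{-t}=\Pi,\qquad\int_\Omega Le^{-t}=1,\qquad\int_\Omega L^2e^{-t}=G.$$

For a nonnegative concave $f$ under a log-concave probability measure, $(Ef^j/j!)^{1/j}$ is nonincreasing in $j$ (Berwald (1947); Borell (1973)). Apply this to $f=L^{1/d}$ under the density $e^{-t}/\Pi$ on $\Omega$. Together with Jensen's inequality, it gives

$$\frac1\Pi\le G\le\frac{4^d}\Pi,\qquad\int_\Omega L^3e^{-t}\le\frac{27^d}{\Pi^2}.\tag{3.5}$$

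It therefore suffices to bound $G$ from below.

For $X\sim\pi$ we have $G=\int_{R^d}\{1-\mathrm{TV}(X,X+(0,u))\}du$. By Theorem 3.1, the integrand is at least $1/2$ on the ball of radius $1/(2\sqrt{D+1})$. Hence $G\ge(c/\sqrt{dD})^d$, which proves the theorem with $d$ in place of the minimum. The remaining steps give the bound with $\log D$.

*Step 2: a shear.* Give $(\theta,\psi,\psi')$ the log-concave density $\min\{\pi(\theta,\psi),\pi(\theta,\psi')\}/G$. Let $\rho$ be the density of $(\theta,s,v)$, where $s=(\psi+\psi')/2$ and $v=(\psi-\psi')/2$. By symmetry, $v$ has mean zero and is uncorrelated with $(\theta,s)$. Let $\Lambda=\mathrm{Cov}(v)$, and let $\Gamma_s$ be the residual covariance of $s$ on $\theta$.

The definition of $\rho$ implies that, for every $u$,

$$\rho(\theta,s,v+u)\ge\min\{\rho(\theta,s+u,v),\rho(\theta,s-u,v)\}.$$

Take $u=Jv$, where $J=\Gamma_s\Lambda^{-1}/\mathrm{tr}(\Gamma_s\Lambda^{-1})$, and integrate. The eigenvalues of $J$ are positive and sum to one, so the left side integrates to $1/\det(I+J)\le1/2$. Thus the laws of $(\theta,s+Jv,v)$ and $(\theta,s-Jv,v)$ are at total variation distance at least $1/2$. One of them is at distance at least $1/4$ from $\rho$.

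The map $M(\theta,s,v)=(0,\pm Jv,0)$ satisfies $M^2=0$. In coordinates that standardize $\rho$,

$$\|M\|_{HS}^2=\mathrm{tr}(\Gamma_s^{-1}J\Lambda J^T)=1/\mathrm{tr}(\Gamma_s\Lambda^{-1}).$$

Lemma 3.5, with $m=D+d$, now gives $\mathrm{tr}(\Gamma_s\Lambda^{-1})\le CD\log^2D$.

Let $\Gamma_*=\Gamma_s+\Lambda$, which is the residual covariance of $\psi=s+v$ on $\theta$ under $\rho$. The same trace bound holds for $\Gamma_*$, with a larger constant. The arithmetic–geometric mean inequality gives

$$\det\Lambda\ge\det\Gamma_*\,\{d/(CD\log^2D)\}^d.\tag{3.6}$$

*Step 3: the two determinants.* The slicing theorem of Klartag and Lehec (2025) states that a log-concave density on $R^d$ with covariance $\Lambda$ is bounded by $C^d(\det\Lambda)^{-1/2}$. The density of $v$ at zero is $2^d/G$. Therefore

$$G\ge c^d(\det\Lambda)^{1/2}.\tag{3.7}$$

Under $\rho$, the pair $(\theta,\psi)$ has density $w\pi$, where

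$$w(\theta,\psi)=\frac1{G\,\pi(\theta,\psi)}\int_{-\log\pi(\theta,\psi)}^\infty L(\theta,t)e^{-t}dt.$$

By Jensen's inequality and (3.5), $E_\pi w^2\le G^{-2}\int_\Omega L^3e^{-t}\le27^d$.

Let $\zeta$ be the regression residual of $\psi$ on $\theta$ under $\rho$. It equals $\psi$ minus an affine function of $\theta$. The ellipsoid $\mathcal E=\{z:z^T\Gamma_*^{-1}z\le2d\}$ has volume at most $C^d(\det\Gamma_*)^{1/2}$, and $\rho(\zeta\in\mathcal E)\ge1/2$. By the Cauchy–Schwarz inequality, $\pi(\zeta\in\mathcal E)\ge27^{-d}/4$.

Under $\pi$, the vector $\zeta$ is log-concave with covariance at least $I$, so its density is at most $C^d$. It follows that $\det\Gamma_*\ge c^d$. Combining this with (3.6) and (3.7) gives $G\ge(c\sqrt{d/D}/\log D)^d$. ∎

**Remark 3.2.** The mutual information of $\theta$ and $\psi$ is at most $\log\Pi$ plus the entropy of $\psi$. Hence two uncorrelated blocks of a log-concave vector have mutual information at most $d\log(C\sqrt{D/d}\,\log D)$.

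## 4. Optimal Monte Carlo Errors

In this section and in Section 5.2, $c$ and $C$ may depend on $d$ and $\kappa$, but not on $k$ or $n$. The symbol $C_0$ denotes an absolute constant. The lower bounds stated here are proved in Section 5.

**Theorem 4.1.** (i) *For every $p_2\in\mathcal P(k,d,\kappa)$,*

$$\int\min(\pi_1,\pi_{21})\,d\theta\ge c\,k^{-d/2}\qquad\text{and}\qquad ARE^2(\hat r_{GOBS})\le Ck^{d/2}.$$

*If $\kappa\ge\kappa_0(d)$ and $k\ge k_0(d)$, some member of the class has $ARE^2(\hat r_{GOBS})\ge ck^{d/2}$.*

(ii) *For every log-concave $p_2$ and all $k,d\ge1$,*

$$n\int\mathrm{Var}\{\hat r_{OIS}(\psi_0)\}\,d\psi_0\le(\det\Gamma)^{-1/2}\big(C_0\sqrt{D/d}\,\min\{d,\log D\}\big)^d.$$

*For some log-concave $p_2$ with identity covariance, the left side is at least $(\lfloor D/d\rfloor/4)^{d/2}-1$.*

**Proof of the upper bounds.** (i) For $v\in R^d$, let

$$G_v(\psi)=\int\min\{\pi_2(\theta,\psi),\pi_2(\theta,\psi+v)\}\,d\theta.$$

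This function is log-concave by Prékopa's theorem, and $G_v\le\pi_{22}$. Theorem 3.1 and (A2) give

$$\int(\pi_{22}-G_v)\,d\psi\le\kappa\sqrt{D+1}\,|v|\le\frac1{4\kappa}\qquad\text{whenever } |v|\le\eta:=\frac1{4\kappa^2\sqrt{D+1}}.$$

We convert this average bound into a bound at $\psi=0$. The convex set $\{G_v>G_v(0)\}$ does not contain the origin. So there is an open half-space $\mathcal H$, with the origin on its boundary, on which $G_v\le G_v(0)$. By (A3), $\mathcal H$ has $\pi_{22}$-probability at least $1/\kappa$.

Let $\mathcal B$ be the ball of radius $2\kappa\sqrt{\kappa d}$ about the mean of $\psi$. By Chebyshev's inequality, its complement has probability at most $1/(4\kappa)$. Therefore, for $|v|\le\eta$,

$$|\mathcal B|\,G_v(0)\ge\int_{\mathcal H\cap\mathcal B}G_v\ge\frac1{2\kappa}.\tag{4.1}$$

Let $\bar G(\theta)$ be the average of $\min\{\pi_2(\theta,0),\pi_2(\theta,v)\}$ over the ball $|v|\le\eta$. Then $\int\bar G\ge c$ by (4.1). Also

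$$\pi_1\ge\bar G/r,\qquad\pi_{21}\ge c\,\eta^d\,\bar G.$$

Since $\pi_{22}$ is log-concave with covariance at least $\kappa^{-2}I$, we have $r\le\sup\pi_{22}\le C$. Hence $\int\min(\pi_1,\pi_{21})\ge c\eta^d\ge ck^{-d/2}$. The bound on $ARE^2$ follows from (2.1).

(ii) The left side is at most

$$E_{\pi_{21}}\int\pi_2(\psi_0|\theta)^2d\psi_0\le E_{\pi_{21}}\sup_\psi\pi_2(\psi|\theta)=\Pi.$$

Apply Theorem 3.2. ∎

We now compare bridge sampling with all conditional estimators. Let $\mathcal R_n$ be the infimum of those $t$ for which some conditional estimator $\hat r$ satisfies

$$P\{|\log(\hat r/r)|>t\}\le\tfrac14\quad\text{for every } p_2\in\mathcal P(k,d,\kappa).$$

**Theorem 4.2.** *Let $\varepsilon_n=\min\{n^{-1/(d+2)},\,k^{d/4}n^{-1/2}\}$. Then $\mathcal R_n\le C\varepsilon_n$ for all $k,n\ge1$. If $\kappa\ge\kappa_0(d)$ and $k\ge k_0(d)$, then also $\mathcal R_n\ge c\varepsilon_n$ for all $n\ge1$.*

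**Proof of the upper bound.** Every one-dimensional marginal of $\pi_{22}$ has density at most $\kappa$. So (A3) holds about any point of the ball $|\psi|\le1/(2\kappa^2)$, with $2\kappa$ in place of $\kappa$. The argument for (4.1), with $v=0$, then shows that $\pi_{22}\ge c$ on this ball.

In particular $c\le r\le C$, so a constant estimator has bounded error. We may therefore assume that $\varepsilon_n$ is small.

The function $\log\pi_{22}$ is concave and bounded on that ball, and so is $C$-Lipschitz on the ball of half the radius. Take the proportion of the $\psi_{2i}$ that lie in the cube of side $h$ centered at zero, and divide it by $h^d$. This estimator has bias $O(h)$ and variance $O(1/(nh^d))$. A choice of $h$ of order $n^{-1/(d+2)}$ gives the first rate.

For the second rate we use the sign of the score, as in Micaletto (2026). For $0<|t|\le1$, put

$$H_t=\int\frac{\pi_1\pi_{21}}{\pi_1+e^t\pi_{21}}\,d\theta\ge H/3.$$

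The two sums in $S(re^t)$ have independent terms in $[0,1]$, and their means are $ne^tH_t$ and $nH_t$. Thus $S(re^t)$ has mean $n(e^t-1)H_t$ and variance at most $n(e^t+1)H_t$. By Chebyshev's inequality, it has the sign of $t$ except with probability $C_0/(nHt^2)$.

Since $S$ is monotone, Theorem 4.1(i) gives

$$P\{|\log(\hat r_{GOBS}/r)|>t\}\le\frac{Ck^{d/2}}{nt^2},\qquad0<t\le1.$$

This gives the second rate. ∎

**Remark 4.1.** To obtain (A2), replace $\theta$ by $\theta-\Sigma_{\theta\psi}\Sigma_{\psi\psi}^{-1}\psi$ and $\psi$ by $\Sigma_{\psi\psi}^{-1/2}\psi$. This leaves $\pi_1$ and (A3) unchanged, and multiplies $r$ by a known determinant. It is enough to use a pilot estimate $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Some such step is necessary, since the overlap tends to zero for a bivariate normal posterior as the correlation tends to one.

**Remark 4.2.** The average over null values in Theorem 4.1(ii) cannot be removed. For the uniform density on $\{|\theta|+|\psi|\le1\}\subset R^2$, the estimator $\hat r_{OIS}(0)$ has infinite variance. The bound for bridge sampling holds at every null value that satisfies (A3).

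## 5. Examples

### 5.1. Sums of exponential variables

Let $X_1,\dots,X_m$ be independent standard exponential variables. Put $\psi=\sum_iX_i/\sqrt m$, and let $\theta$ be the component of $X$ orthogonal to $e=(1,\dots,1)/\sqrt m$. The covariance is the identity, and

$$\mathrm{TV}(X,X+te)=1-e^{-t\sqrt m},\qquad t>0.$$

Letting $t\to0$ shows that $D+1$ in Theorem 3.1 cannot be replaced by a number smaller than $D$.

Given $\theta$, the variable $\psi$ is a shifted exponential with rate $\sqrt m$. Hence $\Pi=\sqrt m$ and $E\int\pi_2(\psi|\theta)^2d\psi=\sqrt m/2$.

Now take $d$ independent copies with $m=\lfloor D/d\rfloor$, and fill any remaining coordinates of $\theta$ with independent standard normal variables. Then $\Pi=m^{d/2}$. So Theorem 3.2 is sharp up to a factor $(C_0\min\{d,\log D\})^d$. Since $\pi_{22}\le1$, the left side in Theorem 4.1(ii) is at least $(\sqrt m/2)^d-1$, as claimed.

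### 5.2. Two posteriors with the same conditional density

Let $m=\lfloor k/(2d)\rfloor\ge2$. Split $\theta$ into $2d$ blocks $\theta'_j,\theta''_j\in R^m$, $j=1,\dots,d$. Any remaining coordinates are independent and uniform on $[-1,1]$. Define the convex functions

$$a_j=\sqrt m\,(|\theta_j'|-1),\qquad b_j=\sqrt m\,(|\theta_j''|-1),\qquad F=\max_j\max(a_j,b_j).$$

For $0\le t\le1$, let

$$p_2^t(\theta,\psi)=e^{-\max(t,F(\theta))}\prod_{j=1}^d1\{a_j\le\psi_j\le-b_j,\ |\psi_j|\le1\}.$$

**Membership in the class.** Each $p_2^t$ is log-concave. On its support $F\le1$, so the exponential factor lies in $[e^{-1},1]$. The volume of the $\theta$-section at $\psi$ is proportional to $\prod_j(1-\psi_j^2/m)^m$, and each factor lies in $[1/4,1]$. So $\pi_{22}^t$ is bounded above and below on $[-1,1]^d$ by constants that depend only on $d$.

Invariance under $\theta\mapsto-\theta$ gives $\Sigma_{\theta\psi}=0$. Exchanging each $\theta'_j$ with $\theta''_j$ shows that $\psi$ and $-\psi$ have the same law. Hence $p_2^t\in\mathcal P(k,d,\kappa)$ for all $\kappa\ge\kappa_0(d)$.

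**The overlap.** Let $\beta_t=\pi_2^0(F\le t)$. On $\{F\le t\}$ we have $a_j\le\min(\psi_j,t)$ and $b_j\le\min(-\psi_j,t)$. Relative to the section at zero, the $j$th pair of blocks therefore has volume at most $1$ when $|\psi_j|\le t$. Otherwise it has volume at most

$$(1+t/\sqrt m)^m(1-|\psi_j|/\sqrt m)^m\le e^{-\sqrt m(|\psi_j|-t)}.$$

Integrating over $\psi$ gives

$$\beta_t\le C(t+m^{-1/2})^d.\tag{5.1}$$

The density $\pi_1$ is supported on $\{F\le0\}$. So for $p_2^0$ we have $H\le\beta_0\le Ck^{-d/2}$. By (2.1), this proves the lower bound in Theorem 4.1(i) for $k\ge k_0(d)$.

**The minimax lower bound.** The ratio $p_2^t/p_2^0$ depends on $\theta$ only. It lies in $[e^{-t},1]$ and equals one outside $\{F\le t\}$. On the section $\psi=0$ it equals the constant $e^{-t}$.

Consequently the two posteriors have the same conditional density $\pi_2(\psi|\theta)$ and the same $\pi_1$. A conditional estimator can tell them apart only through the draws from $\pi_2$. For these,

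$$\chi^2(\pi_2^t\,\|\,\pi_2^0)\le e^2t^2\beta_t.$$

On the other hand, $c_1^t=e^{-t}c_1^0$ and $c_2^t\ge(1-t\beta_t)c_2^0$. So whenever $\beta_t\le1/4$,

$$\log(r^0/r^t)\ge t+\log(1-t\beta_t)\ge t/2.$$

Take $t=\gamma\varepsilon_n$, with $\gamma>0$ small and depending only on $d$. By (5.1), $\beta_t\le1/4$ for $k\ge k_0(d)$, and

$$n\chi^2(\pi_2^t\,\|\,\pi_2^0)\le C(nt^{d+2}+nt^2k^{-d/2})\le C\gamma^2.$$

For small $\gamma$, the two laws of the data are at total variation distance less than $1/2$. No conditional estimator can then have error at most $t/5$ with probability at least $3/4$ under both. Thus $\mathcal R_n\ge t/5$, which completes the proof of Theorem 4.2.

## 6. Conclusions

For nested log-concave posteriors that satisfy (A2) and (A3), the optimal weight does not make the dimension of the shared parameter irrelevant. For fixed $d$, the worst-case cost is a factor of order $\sqrt k$ in variance for each extra parameter. With one extra parameter, the weight needs only a one-dimensional integral. Bridge sampling then reaches relative error $\varepsilon$ with $O(\sqrt k/\varepsilon^2)$ independent draws, whatever convex constraints are present. In the worst case it improves on a histogram when $\varepsilon$ is smaller than order $k^{-1/2}$.

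These results have three limits. First, the draws are assumed independent and the conditional density exact, so the costs of Markov chain sampling and of evaluating the weight are not counted. Second, the lower bound in Theorem 4.2 concerns conditional estimators. It does not cover methods that draw from further densities, such as ratio importance sampling or tempering, or that compare values of $p_2$ at different $\theta$. Third, when $d$ grows with $k$, the upper and lower bounds for $\Pi$ differ by a factor of up to $(C_0\log D)^d$. Example 5.1 suggests that the logarithm is unnecessary, but we have not proved this.
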